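\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\bR{\mathbb{R}}
\def\cR{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Memory and convergence rate of the variable metric extrapolation proximal
iterative hard thresholding method for $\ell_0$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VMEPIHT method of Zhang and Zhang minimizes the sum of a smooth convex function and the
$\ell_0$-norm by alternating hard thresholding with limited-memory BFGS steps on the current support.
For least squares, its known iteration bound is proportional to the condition number $\kappa$ on the
final support, and its superlinear rate rests on an unverified Dennis--Mor\'e condition. We prove that,
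with suitable parameters and memory of order $r\ln\kappa$, where $r$ is the size of that support,
$O(r\ln\kappa+\ln(1/\varepsilon))$ iterations suffice once the support has settled. We also determine
the limit of the worst-case linear factor as the memory grows. This limit is positive, and the
Dennis--Mor\'e condition can fail for every memory size $T\ge2$. Superlinear convergence is recovered when
the memory grows, however slowly, and the initial matrix tends to zero. These rates remain valid
asymptotically for general smooth convex functions with nonsingular Hessian on the support.
\end{abstract}

\section{Introduction}
This paper concerns the $\ell_0$ minimization problem
\begin{equation}\label{prob}
\min_{x\in\bR^n} H(x):=f(x)+\lambda\|x\|_0,
\end{equation}
in which $f$ is convex with $L$-Lipschitz gradient and $\|x\|_0$ counts the nonzero entries of $x$. The
main case in sparse recovery and tomography is $f(x)=\|Ax-b\|^2/2$. Three lines of work bear on our results.

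The first line consists of thresholding methods. Proximal iterative hard thresholding (PIHT) \cite{Lu} and
its extrapolated version \cite{ZZ19} change their support finitely often and then minimize $f$ on a subspace.
The variable metric extrapolation PIHT (VMEPIHT) method of Zhang and Zhang \cite{ZZ} follows each
thresholding step by a quasi-Newton step on the current support. Its metric is a principal block of a
BFGS or limited-memory BFGS (L-BFGS) matrix built in $\bR^n$. For least squares, let $Q$ be the block
of $A^TA$ on the final support, $r$ its rank and $\sigma$ its smallest positive eigenvalue. Theorem 3.4 of
\cite{ZZ} and its proof give two rates. If the metrics have eigenvalues in $[m,M]$, then eventually
\begin{equation}\label{old}
\|x_{k+1}-x^*\|_{A^TA}^2\le\Big(1-\frac{m\sigma}{ML}\Big)\|x_k-x^*\|_{A^TA}^2 .
\end{equation}
If $Q$ is nonsingular and the metrics satisfy a Dennis--Mor\'e condition, the rate is superlinear.
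Remark 3 of \cite{ZZ} leaves open whether that condition holds. No rate is given there for other $f$.

The second line uses a different solver on the support. Newton steps converge quadratically \cite{ZPX} but
need Hessians, and conjugate gradient steps \cite{BTW} exploit the least squares structure. Both solve a
quadratic problem on a fixed support in finitely many steps. Their analysis does not apply to the metric
of VMEPIHT.

The third line is quasi-Newton theory. Full BFGS converges superlinearly \cite{BDM,BN}. Rodomanov and
Nesterov \cite{RN} showed that, on quadratics or near a solution, this behavior starts after
$O(n\ln(L/\sigma))$ steps; global bounds are proved in \cite{JJM,DJYZ}. For L-BFGS, the linear rate of Liu and
Nocedal \cite{LN} does not improve with the memory size, and recent rates for proximal variants come from
the Kurdyka--{\L}ojasiewicz property \cite{DDK}. Finite termination on quadratics \cite{KON} relies on an
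exact line search at every step, which the thresholding steps do not perform. The superlinear
limited-memory methods of \cite{BCZ,GMK} replace the stored pairs by aggregated or greedily chosen ones.
Apart from the finite termination case, we know of no result by which the ordinary sliding window of
L-BFGS removes the condition number from the linear rate. Table \ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Method & Main assumption & Convergence\\
\hline
BFGS \cite{RN} & no pair is discarded & superlinear after $O(n\ln\frac L\sigma)$ steps\\
L-BFGS \cite{LN} & strong convexity & linear, no gain from memory\\
VMEPIHT \cite{ZZ} & bounded metrics & $O(\frac Mm\frac L\sigma\ln\frac1\varepsilon)$ iterations\\
VMEPIHT \cite{ZZ} & Dennis--Mor\'e condition & superlinear\\
VMEPIHT, this paper & memory $\gtrsim r\ln\frac{3L}\sigma$ & $O(r\ln\frac{3L}\sigma+\ln\frac1\varepsilon)$ iterations\\
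VMEPIHT, this paper & memory $\to\infty$, initial matrix $\to0$ & R-superlinear\\
\hline
\end{tabular}
\caption{Rates on quadratics. VMEPIHT iterations are counted after the support has settled.}\label{tab}
\end{table}

Two features keep VMEPIHT outside the existing theory. A principal block of an inverse BFGS matrix
does not satisfy the secant equation of the reduced problem. Moreover, the stored steps were produced by other
matrices, or by thresholding. We derive an exact formula for the block. It shows that, during one
window, all the metrics dominate a single auxiliary full BFGS sequence, and we prove that this domination,
together with an upper bound, forces fast convergence. The consequences are as follows.
\begin{itemize}
\item With memory of order $r\ln(3L/\sigma)$, the dependence of the iteration count on $L/\sigma$ drops
from linear, as in \eqref{old}, to logarithmic.
\item With initial matrix $\gamma I$, unshifted pairs, exact line search and thresholding step $1/(L+\mu)$,
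the worst-case linear factor of $\|x_k-x^*\|$ tends, as the memory grows, to exactly
\begin{equation}\label{limit}
\Big(1-\frac{\sigma}{L+\mu}\Big)\frac{\gamma(L-\sigma)}{2+\gamma(L-\sigma)}.
\end{equation}
For $\gamma=1/L$ this is below $1/3$. One example attains it for every memory size $T\ge 2$, so the
question left open in \cite{ZZ} has a negative answer.
\item Superlinear convergence holds if the memory tends to infinity and the initial matrix to zero.
\end{itemize}
Singular $Q$ is allowed if the memory is cleared at support changes. Section 2 states the method.
Section 3 proves the rates, first for least squares and then for general convex $f$. Section 4 contains
the example.

\section{Algorithm}
\subsection{Preliminaries}
Let $I(x)=\{i:x_i=0\}$ and $C_I=\{x:x_i=0\text{ for }i\in I\}$. We write $P_C$ for the orthogonal projection
onto a subspace $C$, and $\|x\|_X^2=\ip{x}{Xx}$. Matrix norms are spectral, except for the Frobenius norm
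$\|\cdot\|_{\rm F}$. For $\ip SY>0$, the inverse BFGS update of $X$ by the pair $(S,Y)$ is
\begin{equation}\label{bfgs}
X_+=\Big(I-\frac{SY^T}{\ip SY}\Big)X\Big(I-\frac{YS^T}{\ip SY}\Big)+\frac{SS^T}{\ip SY}.
\end{equation}
It preserves positive definiteness and is unchanged when $S$ and $Y$ are scaled by a common factor.

\begin{lemma}\label{one}
Let $0\prec G\preceq I$ and $\|w\|=1$, and let $G_+$ be the update of $G$ by $(w,w)$. Put $B=G^{-1}$,
$B_+=G_+^{-1}$ and $\beta=\ip w{Bw}\ge1$. Then
\[
B_+w=w,\qquad \det B_+=\beta^{-1}\det B,\qquad B\preceq\exp\big(\ln\beta+\sqrt{\ln\beta}\big)B_+ .
\]
\end{lemma}
\begin{proof}
The first two identities and the formula $B_+=B-Bww^TB/\beta+ww^T$ are standard \cite[Chapter 6]{NW}. Hence
\[
X:=G^{1/2}B_+G^{1/2}=I-uu^T+vv^T,\qquad u=B^{1/2}w/\sqrt\beta,\quad v=G^{1/2}w,
\]
where $\|u\|=1$, $\|v\|\le1$ and $\det X=1/\beta$. In dimension at least two, $X$ is the identity on the
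orthogonal complement of a plane containing $u$ and $v$. Its eigenvalues on that plane are positive, with
product $1/\beta$ and sum $1+\|v\|^2\le2$. So each of them satisfies $\xi(2-\xi)\ge1/\beta$, and
$X\succeq(1-\sqrt{1-1/\beta})I$. This bound also holds in dimension one, where $X=1/\beta$. Finally,
\[
\big(1-\sqrt{1-1/\beta}\big)^{-1}=\beta\big(1+\sqrt{1-1/\beta}\big)\le\beta\exp\sqrt{\ln\beta}.\qedhere
\]
\end{proof}

\subsection{VMEPIHT method}
As in \cite{ZZ}, the following is assumed throughout.

\smallskip\noindent\textbf{Assumption A.} The function $f$ is convex, differentiable and bounded below,
and $\nabla f$ is $L$-Lipschitz.
\smallskip

List the points visited by the method as $z_{2k-1}=y_k$ and $z_{2k}=x_k$, and define the pairs
\[
S_j=z_{j+1}-z_j,\qquad Y_j=\nabla f(z_{j+1})-\nabla f(z_j)+tS_j\qquad(j\ge-1).
\]

\medskip\hrule\smallskip\noindent\textbf{VMEPIHT method with L-BFGS metric}\smallskip\hrule\smallskip
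\noindent Fix $\lambda,\mu>0$, $t\ge0$, $\eta\in(0,1]$ and $y_0$, and set $\tau=1/(L+\mu)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Take $x_k\in\arg\min_x\ \lambda\|x\|_0+\frac1{2\tau}\|x-y_k+\tau\nabla f(y_k)\|^2$ and put
$P_k=P_{C_{I(x_k)}}$.
\item Choose $D_k\succ0$ and an integer $0\le T_k\le2k+1$. Obtain $\tilde H_k$ from $D_k$ by applying
\eqref{bfgs} with $(S_j,Y_j)$ for $j=2k-T_k,\dots,2k-1$, skipping pairs with $\ip{S_j}{Y_j}=0$.
\item Put $d_k=-P_k\tilde H_kP_k\nabla f(x_k)$ and $y_{k+1}=x_k+\alpha_kd_k$, where
\begin{equation}\label{step}
f(y_{k+1})\le(1-\eta)f(x_k)+\eta\inf_{\alpha\ge0}f(x_k+\alpha d_k).
\end{equation}
\end{enumerate}
\hrule\medskip

We assume $\underline\gamma I\preceq D_k\preceq\gamma I$ with $0\le\underline\gamma\le\gamma$.
\emph{Fixed memory $T$} means $T_k=\min\{T,2k+1\}$, and $\eta=1$ means exact line search. For least squares,
these choices give the method of \cite[Section 3.1 and Remark 2]{ZZ}, where the initial matrix is left
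unspecified. We allow $t=0$ as well as $t>0$. For general $f$ we keep the rule \eqref{step}, whereas
\cite{ZZ} uses a different step rule and eventually freezes the metric.

\begin{remark}
Step 1 keeps the entries of $y_k-\tau\nabla f(y_k)$ with modulus above $\sqrt{2\lambda\tau}$ and sets those
below this value to zero. Ties may be broken in either way.
\end{remark}

\section{Convergence}
We first recall support identification, and then prove three lemmas on a quadratic model. The first
statement is contained in Lemma 3.2 and Theorem 3.3 of \cite{ZZ}.

\begin{lemma}\label{ident}
There is a smallest index $k_0$ such that $C_*:=C_{I(x_k)}$ is constant for $k\ge k_0$. With $P_*=P_{C_*}$,
we have $x_k=y_k-\tau P_*\nabla f(y_k)$ for $k>k_0$. Every cluster point of $\{x_k\}$ minimizes $f$ on $C_*$
and is a local minimizer of $H$.
\end{lemma}
\begin{proof}
The descent lemma and Steps 1 and 3 give $H(x_k)+\frac\mu2\|x_k-y_k\|^2\le H(y_k)\le H(x_{k-1})$. Hence
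$x_k-y_k\to0$. The nonzero entries of $x_k$ have modulus at least $\sqrt{2\lambda\tau}$, and $y_k$ vanishes on
$I(x_{k-1})$. So $I(x_{k-1})\subseteq I(x_k)$ for large $k$, and the sets stabilize. The formula for $x_k$
follows. A cluster point $x^*$ has the final support and satisfies $P_*\nabla f(x^*)=0$, so it minimizes $f$
on $C_*$. Near $x^*$, points of $C_*$ have the same $\ell_0$-norm as $x^*$ and all other points have a larger
one. Local minimality follows from the continuity of $f$.
\end{proof}

If some $z_j$ with $j\ge2k_0$ minimizes $f$ on $C_*$, the method has reached a local minimizer and can be
stopped. We exclude this case from now on. Then $S_j\ne0$ for all $j\ge2k_0$, by Lemma \ref{ident} and
\eqref{step}.

Let $0\preceq F\preceq LI$; later $F$ will be $A^TA$ or $\nabla^2f(x^*)$. Let $Q\neq0$ be the restriction of
$P_*F$ to $C_*$, with range $\cR$, rank $r$ and smallest positive eigenvalue $\sigma$. We use the constants
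\begin{gather*}
\kappa=\frac{L+\mu}{\sigma},\qquad \omega=\frac\sigma{\sigma+t},\qquad \chi=2+4\gamma(L+t),\qquad
a=\frac{\eta\omega}\chi\le\frac12,\\
\delta=\min\{\underline\gamma\sigma,1/3\},\qquad \Psi=r\ln\frac1\delta,\qquad
\theta=\gamma(L-\sigma),\qquad\rho=\frac\theta{2+\theta},
\end{gather*}
and the two bounds
\[
U_1(p)=\exp\Big(\frac{6\Psi}{a\omega^2}-\frac{ap}2\Big),\qquad
U_2(p)=\Big[\Big(1-\frac1\kappa\Big)^2\Big(\rho^2+9\chi\kappa\sqrt{\frac rp}+\frac{3\chi t}\sigma\Big)\Big]^p .
\]
On $\cR$, put $E=(Q+tI)^{1/2}$ and $J=E^{-1}QE^{-1}$, so that $\omega I\preceq J\preceq I$. Define maps from
$\cR$ to $\bR^n$ by
\[
V_1=(F+tI)E^{-1},\qquad V_0=-(I-P_*)V_1 .
\]
Note that $V_0+V_1=P_*V_1=E$. For a linear map $\Pi$ of $\cR$, set
\[
K(\Pi,D)=I-\Pi^T\Pi+(V_0+V_1\Pi)^TD(V_0+V_1\Pi).
\]

\begin{lemma}\label{block}
\begin{enumerate}
\item Let $\tilde H$ result from $D$ by updates with $(s_i,(F+tI)s_i)$, $i=1,\dots,m$, where $0\ne s_i\in\cR$.
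Put $w_i=Es_i/\|Es_i\|$ and $\Pi=(I-w_1w_1^T)\cdots(I-w_mw_m^T)$. Then $EP_{\cR}\tilde HE=K(\Pi,D)$.
\item If $\|\Pi\|\le1$ and $\underline\gamma I\preceq D\preceq\gamma I$, then $K=K(\Pi,D)$ and $K_0=K(0,D)$ satisfy
\begin{gather}
I-(1-\delta)\Pi^T\Pi\preceq K\preceq\chi I,\qquad I\preceq K_0\preceq(1+\theta)I,\label{K1}\\
|\ip u{(K-K_0)v}|\le\frac\chi2\big(\|\Pi u\|\,\|v\|+\|u\|\,\|\Pi v\|\big)\qquad(u,v\in\cR).\label{K2}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
1. After scaling, the $i$-th pair is $(S,Y)=(E^{-1}w_i,V_1w_i)$ and $\ip SY=1$. For $g\in\cR$ and
$\zeta\perp C_*$ we have $\ip S{\zeta+V_1g}=\ip{w_i}g$. So \eqref{bfgs} gives
\[
\|\zeta+V_1g\|^2_{X_+}=\|\zeta+V_1(I-w_iw_i^T)g\|_X^2+\ip{w_i}g^2 .
\]
Applying this for $i=m,\dots,1$ yields
$\|\zeta+V_1g\|^2_{\tilde H}=\|\zeta+V_1\Pi g\|_D^2+\|g\|^2-\|\Pi g\|^2$. Now take $\zeta=V_0g$.

2. Since $(F+tI)^2\preceq(L+t)(F+tI)$, we have $\|V_1\|^2\le L+t$. For $s\in\cR$,
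\[
\|(I-P_*)Fs\|^2=\|Fs\|^2-\|Qs\|^2\le(L-\sigma)\|s\|_Q^2,
\]
so $\|V_0\|^2\le L-\sigma$. Thus $V=V_0+V_1\Pi$ has $\|V\|\le2\sqrt{L+t}$. Also
$\|Vg\|^2\ge\|P_*Vg\|^2=\|E\Pi g\|^2\ge\sigma\|\Pi g\|^2$. These estimates give \eqref{K1}. They give
\eqref{K2} through the identity $K-K_0=-\Pi^T\Pi+\Pi^TV_1^TDV+V_0^TDV_1\Pi$.
\end{proof}

The ideal metric corresponds to $K=I$ when $t=0$. Even if $\Pi=0$, the term $V_0^TDV_0$ remains. It comes
from the coupling between active and inactive coordinates, and it is the source of \eqref{limit}.

The next definition describes $p$ iterations in the variable $e=E(z-x^*)$.

\begin{definition}\label{run}
Let $e_0,\dots,e_{2p}\in\cR$, and let $w_0,\dots,w_{2p-1}\in\cR$ be unit vectors with
$e_{j+1}-e_j\in\bR w_j$. Put
\[
g_j=Je_j,\qquad q_j=\|e_j\|_J^2,\qquad\Pi_0=I,\qquad\Pi_{j+1}=\Pi_j(I-w_jw_j^T).
\]
These vectors form a \emph{model run} if the following holds for $0\le j<2p$.
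\begin{enumerate}
\item For odd $j$, $q_{j+1}\le(1-1/\kappa)^2q_j$.
\item For even $j$, there are $Z$ and $D$, depending on $j$, with $\|Z\|\le1$ and
$\underline\gamma I\preceq D\preceq\gamma I$, such that $K=K(Z\Pi_j,D)$ satisfies $Kg_j\in\bR w_j$ and
\[
q_{j+1}\le(1-\eta)q_j+\eta\min_{\alpha\ge0}\|e_j-\alpha Kg_j\|_J^2 .
\]
\end{enumerate}
\end{definition}

The factor $Z$ represents the older pairs that are still in memory. In the next proof, the determinant
serves as a potential, as in \cite{BN,RN}, and the gradient is measured in an approximate inverse Hessian, as
in \cite{RN}. Here both devices are applied to an auxiliary sequence that does not generate the steps.

\begin{lemma}\label{fast}
If $\underline\gamma>0$, every model run satisfies $q_{2p}\le U_1(p)q_0$. For odd $j$, only $q_{j+1}\le q_j$
is needed.
\end{lemma}
\begin{proof}
The $q_j$ are nonincreasing, so we may assume that all are positive. Put
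\[
G_j=I-(1-\delta)\Pi_j^T\Pi_j,\qquad B_j=G_j^{-1},\qquad\beta_j=\ip{w_j}{B_jw_j}.
\]
Then $G_0=\delta I$, $\delta I\preceq G_j\preceq I$, and $G_{j+1}$ is the update of $G_j$ by $(w_j,w_j)$.
By Lemma \ref{one}, $\sum_j\ln\beta_j=\ln(\det B_0/\det B_{2p})\le\Psi$. The same lemma gives
$B_j\preceq\Lambda_jB_{j+1}$ with $\ln\Lambda_j=\ln\beta_j+\sqrt{\ln\beta_j}$. By Cauchy--Schwarz,
\begin{equation}\label{budget}
\sum_{j<2p}\ln\Lambda_j\le\Psi+\sqrt{2p\Psi}.
\end{equation}

Define $M_j=B_j-I+J$ and $\nu_j=\ip{g_j}{M_j^{-1}g_j}$. Since $B_j\succeq I$, we have
$\omega B_j\preceq M_j\preceq B_j$. Therefore
\[
M_j-M_{j+1}=B_j-B_{j+1}\preceq\frac{\Lambda_j-1}\omega M_{j+1},
\]
and Bernoulli's inequality gives $M_{j+1}^{-1}\preceq\Lambda_j^{1/\omega}M_j^{-1}$. The step $s=e_{j+1}-e_j$
satisfies $B_{j+1}s=s$, so $M_{j+1}s=Js=g_{j+1}-g_j$. Hence
\begin{equation}\label{nu}
\nu_{j+1}=\ip{g_j}{M_{j+1}^{-1}g_j}+2\ip{g_j}s+\|s\|_J^2\le\Lambda_j^{1/\omega}\nu_j-(q_j-q_{j+1}).
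\end{equation}

Let $j$ be even. From $\|Z\|\le1$ and \eqref{K1} we get $G_j\preceq K\preceq\chi I$. In particular
$KJK\preceq\chi K$, so
\[
q_j-q_{j+1}\ge\eta\frac{\ip{g_j}{Kg_j}^2}{\|Kg_j\|_J^2}\ge\frac\eta\chi\ip{g_j}{G_jg_j}\ge a\nu_j .
\]
For $\xi\ge1$ and $a\le1/2$ we have $\xi-a\le(1-a)\xi^2$. Thus \eqref{nu} gives
$\nu_{j+1}\le(1-a)\Lambda_j^{2/\omega}\nu_j$ for even $j$, and $\nu_{j+1}\le\Lambda_j^{2/\omega}\nu_j$ for odd $j$.

At the two ends, $M_0\succeq J/\delta$ and $M_{2p}\preceq J/(\delta\omega)$. So $\nu_0\le\delta q_0$ and
$\nu_{2p}\ge\delta\omega q_{2p}$. Multiplying the one-step bounds and using \eqref{budget}, we obtain
\[
\ln\frac{q_{2p}}{q_0}\le\ln\frac1\omega-ap+\frac2\omega\big(\Psi+\sqrt{2p\Psi}\big).
\]
Finally, $\frac2\omega\sqrt{2p\Psi}\le\frac{ap}2+\frac{4\Psi}{a\omega^2}$. Since $\Psi\ge1$, we also have
$\ln\frac1\omega+\frac{2\Psi}\omega\le\frac{3\Psi}\omega\le\frac{2\Psi}{a\omega^2}$.
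\end{proof}

The second estimate needs longer runs but gives the sharp factor. It uses a Frobenius norm potential, in the
manner of \cite{BDM}.

\begin{lemma}\label{sharp}
If $\eta=1$, every model run satisfies $q_{2p}\le U_2(p)q_0$. If moreover $t=0$ and the run is infinite with
all $q_j>0$, then $\limsup_{i}q_{2i+2}/q_{2i}\le(1-1/\kappa)^2\rho^2$.
\end{lemma}
\begin{proof}
Put $\zeta=t/\sigma$. If $\zeta>1$, the odd steps alone give the bound. So assume $\zeta\le1$ and all $q_j>0$.
Then $\omega\ge1/2$ and
\[
\|g_j\|^2\le q_j,\qquad\|e_j\|^2\le2q_j,\qquad\|e_j-g_j\|\le\zeta\sqrt{q_j}.
\]
Let $b_j=\|\Pi_jw_j\|$ and $c_j=\|\Pi_je_j\|/\sqrt{q_j}\le\sqrt2$. Since
$\|\Pi_{j+1}\|_{\rm F}^2=\|\Pi_j\|_{\rm F}^2-b_j^2$, we have $\sum_jb_j^2\le r$. Since $e_{j+1}-e_j\in\bR w_j$,
\[
\Pi_je_j=\ip{w_j}{e_j}\Pi_jw_j+\Pi_{j+1}e_{j+1}.
\]
Using this identity twice gives, for even $j$,
\begin{equation}\label{cj}
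c_j\le\sqrt2(b_j+b_{j+1})+(1-1/\kappa)c_{j+2}.
\end{equation}
Summing over even $j<2p$ and applying Cauchy--Schwarz, we get
\begin{equation}\label{sums}
\sum_{i<p}c_{2i}\le\kappa(2\sqrt{pr}+\sqrt2)\le\tfrac72\kappa\sqrt{pr},\qquad\sum_{i<p}b_{2i}\le\sqrt{pr}.
\end{equation}

Fix an even $j$. Let $\hat e$ minimize $\|\cdot\|_J$ on $e_j+\bR Kg_j$, and put $\hat g=J\hat e$ and
$\hat q=\|\hat e\|_J^2$. Since $K\succeq0$, we have $q_{j+1}\le\hat q\le q_j$. Also $\ip{\hat g}{Kg_j}=0$, so with
$\bar\alpha=2/(2+\theta)\le1$,
\begin{equation}\label{split}
\hat q=\ip{\hat g}{e_j}=\ip{\hat g}{e_j-g_j}+\ip{\hat g}{(I-\bar\alpha K_0)g_j}-\bar\alpha\ip{\hat g}{(K-K_0)g_j}.
\end{equation}
By \eqref{K1}, $\|I-\bar\alpha K_0\|\le\rho$. The vector $\hat e-e_j$ is a multiple of $w_j$ with squared norm
at most $2(q_j-\hat q)\le2q_j$. Hence
\[
\|Z\Pi_jg_j\|\le(c_j+\zeta)\sqrt{q_j},\qquad\|Z\Pi_j\hat g\|\le(c_j+2b_j+\zeta)\sqrt{q_j}.
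\]
Now \eqref{K2} and \eqref{split} give $\hat q\le\zeta q_j+\rho\sqrt{q_j\hat q}+\chi(c_j+b_j+\zeta)q_j$. Using
$2\rho\sqrt{q_j\hat q}\le\rho^2q_j+\hat q$ and $\chi\ge2$, we find
\begin{equation}\label{ratio}
q_{j+1}/q_j\le\rho^2+\chi(2c_j+2b_j+3\zeta).
\end{equation}
By \eqref{sums}, the mean of the right side over even $j<2p$ is at most
$\rho^2+9\chi\kappa\sqrt{r/p}+3\chi\zeta$. The arithmetic--geometric mean inequality and the bound for odd
steps prove the first claim.

In an infinite run $b_j\to0$, so \eqref{cj} gives $\limsup c_{2i}\le(1-1/\kappa)\limsup c_{2i}$. Thus
$c_{2i}\to0$, and the second claim follows from \eqref{ratio}.
\end{proof}

\subsection{Convergence rate when $f(x)=\|Ax-b\|^2/2$}
Here $F=A^TA$. Since $Q$ may be singular, we impose a condition on the stored steps.

\smallskip\noindent\textbf{Assumption B.} There is $k_1\ge k_0$ such that $S_j\in\cR$ whenever $k\ge k_1$ and
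$j\ge2k-T_k$.
\smallskip

It holds in each of the following cases.
\begin{enumerate}
\item \emph{$Q$ is nonsingular and $2k-T_k\to\infty$.} Then $\cR=C_*$. For fixed memory $T$ we can take
$k_1=k_0+\lceil T/2\rceil$.
\item \emph{$Q$ is nonsingular and full BFGS is used.} For $k\ge k_0$, regard $\tilde H_{k_0}$ as the initial
matrix and put $T_k=2(k-k_0)$. The bounds $\underline\gamma,\gamma$ then refer to $\tilde H_{k_0}$.
\item \emph{$Q$ is arbitrary, each $D_k$ is a multiple of $I$, and the memory is emptied whenever
$I(x_k)\ne I(x_{k-1})$ or $k=0$.} We have $P_*\nabla f(z)\in\operatorname{range}(P_*A^T)=\cR$ for all $z$, and
$P_*Y_j=(Q+tI)S_j$ for $j\ge2k_0$. By \eqref{bfgs}, $d_k$ is a linear combination of $P_*\nabla f(x_k)$ and the
stored vectors $S_j$ and $P_*Y_j$. By induction $S_j\in\cR$ for $j\ge2k_0$, so $k_1=k_0$.
\end{enumerate}

\begin{theorem}\label{main}
Let $f(x)=\|Ax-b\|^2/2$ and suppose that Assumption B holds. Then $x_k$ converges to a local minimizer $x^*$
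of $H$. For $k\ge k_1$, the errors $\Delta_k=\|x_k-x^*\|^2_{A^TA}$ have the following properties.
\begin{enumerate}
\item $\sigma\|x_k-x^*\|^2\le\Delta_k$ and $\Delta_{k+1}\le(1-1/\kappa)^2\Delta_k$.
\item Suppose $T_{k+i}\ge2i$ for $0\le i<p$. If $\underline\gamma>0$, then $\Delta_{k+p}\le U_1(p)\Delta_k$.
If $\eta=1$, then $\Delta_{k+p}\le U_2(p)\Delta_k$.
\item Let $\underline\gamma>0$ and $p_*=\lceil24\Psi/(a\omega)^2\rceil$. With fixed memory $T\ge2p_*$, whether or not
it is emptied at support changes,
\[
\Delta_{k+i}\le\exp\big(-a(i-p_*)/4\big)\Delta_k\qquad\text{for all }i\ge0 .
\]
\item Let $t=0$, $\eta=1$, $D_k\to0$ and $T_k\to\infty$. Then $\|x_k-x^*\|^{1/k}\to0$. If $2k-T_k$ is eventually
constant, then also $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. All $z_j$ with $j\ge2k_1$ lie in $x_{k_1}+\cR$, where $f$ has a unique minimizer $x^*$. For $z$ in this
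affine space, $P_*\nabla f(z)=Q(z-x^*)$ and
\[
2(f(z)-f(x^*))=\|z-x^*\|_Q^2\ge\sigma\|z-x^*\|^2 .
\]
The line search does not increase $f$, and $x_{k+1}-x^*=(I-\tau Q)(y_{k+1}-x^*)$. This proves item 1. Hence
$x_k\to x^*$, which is a local minimizer by Lemma \ref{ident}.

2. Put $e_j=E(z_{2k+j}-x^*)$ and $w_j=ES_{2k+j}/\|ES_{2k+j}\|$, so that $q_{2i}=\Delta_{k+i}$. The condition on
odd steps in Definition \ref{run} was just checked. At iteration $k+i$, the stored steps lie in $\cR$, and the
most recent ones are $S_{2k},\dots,S_{2k+2i-1}$. By Lemma \ref{block},
\[
EP_{\cR}\tilde H_{k+i}E=K(Z\Pi_{2i},D_{k+i})=:K,
\]
where $Z$ is a product of orthogonal projections. The step $S_{2k+2i}\in\cR$ is a nonzero multiple of $d_{k+i}$.
So $d_{k+i}\in\cR$ and $Ed_{k+i}=-Kg_{2i}\in\bR w_{2i}$. By \eqref{step} we have a model run, and Lemmas
\ref{fast} and \ref{sharp} apply.

3. The choice of $p_*$ gives $U_1(p_*)\le\exp(-ap_*/4)$. Apply item 2 to $\lfloor i/p_*\rfloor$ consecutive
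blocks and use the monotonicity of $\Delta_k$.

4. By starting late enough, we may take $\gamma$ arbitrarily small. For each fixed $p$, item 2 then gives
$\limsup_k\Delta_{k+p}/\Delta_k\le(18\kappa\sqrt{r/p})^p$. Hence
$\limsup_k\Delta_k^{1/k}\le18\kappa\sqrt{r/p}$, and we let $p\to\infty$. If $2k-T_k$ is eventually constant,
the iterates from any late index on form an infinite model run. The second claim of Lemma \ref{sharp}, with
$\gamma$ arbitrarily small, gives $\Delta_{k+1}/\Delta_k\to0$. The norms $\|\cdot\|_Q$ and $\|\cdot\|$ are
equivalent on $\cR$, which completes the proof.
\end{proof}

\begin{remark}\label{count}
Take $D_k=I/L$, $\eta=1$ and $t\le\sigma$. Then $\chi\le10$, $\omega\ge1/2$, $a\ge1/20$ and
$\Psi\le r\ln(3L/\sigma)$. With memory $T\ge2p_*$, item 3 reduces $\Delta_k$ by a factor $\varepsilon$ in
\[
O\big(r\ln(3L/\sigma)+\ln(1/\varepsilon)\big)
\]
iterations, with an absolute constant. The bound \eqref{old} gives $O((M/m)(L/\sigma)\ln(1/\varepsilon))$.
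\end{remark}

\begin{remark}
The dependence on $r$ in this count is optimal up to the logarithm, by the classical tridiagonal example
\cite[Section 2.1.2]{Nes}. Let $n=r$ and $A^TA=\operatorname{tridiag}(-1,2,-1)$, so that $L/\sigma=O(r^2)$.
Let $\nabla f(y_0)$ be the first unit vector, and let the entries of $x^*$ be so large that thresholding is
inactive. With scalar $D_k$, every step lies in the span of the gradients computed so far. So $x_k-y_0$ is
supported on the first $2k+1$ coordinates, and $\Delta_k\ge\frac1{2k+2}-\frac1{r+1}$. Since $\Delta_0<1$,
accuracy $\varepsilon=1/(r+1)$ needs more than $(r-3)/4$ iterations. Remark \ref{count} gives $O(r\ln r)$.
\end{remark}

\subsection{Convergence rate for general convex differentiable $f(x)$}
The conditions in Definition \ref{run} are preserved under limits. This transfers the bounds to
nonquadratic functions without changing the constants.

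\begin{theorem}\label{general}
Let $x^*$ be a cluster point of $\{x_k\}$. Suppose that $f$ is twice continuously differentiable near $x^*$, and
that the matrix $Q$ obtained from $F=\nabla^2f(x^*)$ is nonsingular. Assume that $2k-T_k\to\infty$, and that
either $T_k$ is bounded or $\nabla^2f$ is H\"older continuous near $x^*$. Then $x_k\to x^*$, and
$\Delta_k=2(f(x_k)-f(x^*))$ has the following properties.
\begin{enumerate}
\item Let $\liminf_kT_k\ge2p-2$. Then $\limsup_k\Delta_{k+p}/\Delta_k$ is at most $U_1(p)$ if
$\underline\gamma>0$, and at most $U_2(p)$ if $\eta=1$.
\item If $\underline\gamma>0$ and the memory is fixed at $T\ge2p_*$, then $\limsup_k\Delta_k^{1/k}\le e^{-a/4}$.
\item If $t=0$, $\eta=1$, $D_k\to0$ and $T_k\to\infty$, then $\|x_k-x^*\|^{1/k}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{ident} and $Q\succ0$, the point $x^*$ is the only minimizer of the convex function $f$ on $C_*$.
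So the sublevel sets of $f$ in $C_*$ are compact. Since $f(z_j)$ is nonincreasing for $j\ge2k_0$, it follows that
$z_j\to x^*$. Near $x^*$ the restriction of $f$ to $C_*$ is strongly convex. Each gradient step therefore reduces
$f-f(x^*)$ by a fixed factor, and the convergence is R-linear. Thus
\[
\epsilon_j:=\|Y_j-(F+tI)S_j\|/\|S_j\|
\]
tends to zero, and is summable in the H\"older case. In both cases
$\Sigma_k:=\sum_{j=2k-T_k}^{2k-1}\epsilon_j\to0$.

For large $k$, let $\bar H_k$ be built like $\tilde H_k$, but from the pairs $(S_j,(F+tI)S_j)$. We claim that
$\tilde H_k-\bar H_k\to0$. The matrix $\hat F=F+tI+(I-P_*)$ is positive definite and agrees with $F+tI$ on
vectors of $C_*$. Write $\hat X=\hat F^{1/2}X\hat F^{1/2}$ and $|X|=\|\hat X\|$. An update with
$(S_j,(F+tI)S_j)$ has the form
\[
\hat X\mapsto(I-ww^T)\hat X(I-ww^T)+ww^T,\qquad\|w\|=1 .
\]
It is nonexpansive in $|\cdot|$ and satisfies $|X_+|\le\max\{1,|X|\}$. By \eqref{bfgs}, using $Y_j$ instead changes
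the result by at most $c\epsilon_j(1+|X|)$ for large $j$, with $c$ independent of $j$. Induction over the window
gives $|\tilde H_k-\bar H_k|\le c'(e^{c\Sigma_k}-1)$ with a constant $c'$, which proves the claim.

1. Take a subsequence of indices $k$ along which $\Delta_{k+p}/\Delta_k$ tends to its upper limit. Put
$h_k=\|x_k-x^*\|$ and
\[
e_j^k=E(z_{2k+j}-x^*)/h_k\quad(0\le j\le2p),\qquad w_j^k=ES_{2k+j}/\|ES_{2k+j}\|\quad(0\le j<2p).
\]
The $e_j^k$ are bounded, by monotonicity and quadratic growth. By Lemma \ref{block}, for $0\le i<p$,
\[
EP_*\bar H_{k+i}E=K(Z_i^k\Pi^k_{2i},D_{k+i}),
\]
where $\|Z_i^k\|\le1$ and $\Pi_j^k$ is formed from the $w_j^k$. Pass to a further subsequence along which all
$e_j^k$, $w_j^k$, $Z_i^k$ and $D_{k+i}$ converge, and denote the first two limits by $e_j$ and $w_j$. Uniformly for
$u$ in bounded subsets of $C_*$,
\[
2\big(f(x^*+h_ku)-f(x^*)\big)/h_k^2\to\|u\|_Q^2,\qquad P_*\nabla f(x^*+h_ku)/h_k\to Qu .
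\]
Hence $e_{j+1}=(I-\tau Q)e_j$ for odd $j$. By the claim, $Ed_{k+i}/h_k\to-Kg_{2i}$, where $K$ is the limit of
$K(Z_i^k\Pi^k_{2i},D_{k+i})$. Parallelism to the unit vectors $w_j^k$ passes to the limit, and so does
\eqref{step} for each fixed $\alpha$. The limits thus form a model run with $q_0>0$, and
$\Delta_{k+p}/\Delta_k\to q_{2p}/q_0$. Lemmas \ref{fast} and \ref{sharp} give item 1.

Items 2 and 3 follow from item 1 exactly as in the proof of Theorem \ref{main}.
\end{proof}

\begin{remark}
Lemma \ref{fast} uses only that odd steps do not increase the objective. So the proof of item 2 also covers
classical L-BFGS with the rule \eqref{step} on a strongly convex $C^2$ function with Lipschitz gradient. Take
$C_*=\bR^n$ and count two steps as one iteration. Convergence to $x^*$ holds because the matrices are uniformly
bounded and positive definite \cite{LN}. With $D_k=I/L$, $t=0$ and memory at least a large multiple of
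$\eta^{-2}n\ln(3L/\sigma)$, the asymptotic rate is then independent of the condition number.
\end{remark}

\section{An exactly solvable example}
We now give an instance in which all iterates can be computed. It reduces to the two-dimensional zigzag of
steepest descent \cite{Ak}.

\begin{theorem}\label{example}
Let $0<\sigma<L$, $\mu,\gamma>0$, $t\ge0$, $\eta=1$ and $D_k=\gamma I$. There are $A,b,\lambda,y_0$ with
$\|A\|^2=L$ and $Q=\sigma I_2$ such that, for every fixed memory $2\le T\le\infty$ and every $k\ge1$,
\[
\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=\Big(1-\frac1\kappa\Big)\frac{\omega\theta}{2+\omega\theta}>0 .
\]
\end{theorem}
\begin{proof}
Put $q=1-\tau\sigma=1-1/\kappa$ and $h=1+\omega\theta$. Choose a unit vector $v\in\bR^2$ with $v_2^2=1/(1+h)$
and an integer $N>8L/(\sigma q^2)$. With $\mathbf 1\in\bR^N$ the vector of ones, let
\[
A=\Big[\sqrt\sigma\,I_2,\ \sqrt{(L-\sigma)/N}\;v\mathbf 1^T\Big],\qquad x^*=(1,1,0,\dots,0),\qquad b=Ax^* .
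\]
Then $AA^T=\sigma I+(L-\sigma)vv^T$ has norm $L$. Define $\lambda$ by $\sqrt{2\lambda\tau}=\tau\sigma/2$, and take
$y_0=x^*+q^{-1}(1,-1,0,\dots,0)$.

Suppose $y$ is supported on the first two coordinates and $\|y-x^*\|\le\sqrt2/q$. Each of the last $N$ entries
of $y-\tau\nabla f(y)$ has modulus at most $\tau\sqrt{2\sigma L/N}/q<\tau\sigma/2$, so it is set to zero. The
first two entries are those of $x^*+q(y-x^*)$. Omitting the last $N$ coordinates, we obtain
\[
x_0=(2,0),\qquad y_1=(1,0),\qquad x_1=(1,\tau\sigma).
\]
On this plane $f(x)=\frac\sigma2\|x-x^*\|^2$. By induction, all later iterates are within distance $q$ of $x^*$.
Their first two entries are at least $\tau\sigma$ and are never removed.

For $k\ge1$, the exact line search gives $y_k-x^*\perp S_{2k-2}$, while $S_{2k-1}=-\tau\sigma(y_k-x^*)$. As
long as $y_k\neq x^*$, the last two stored steps are therefore nonzero and orthogonal. All steps lie in the
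plane, and $E$ is a multiple of the identity. So Lemma \ref{block} applies with $\Pi=0$, whatever $T\ge2$ is,
and gives
\[
K=I+\gamma V_0^TV_0=I+\omega\theta\,vv^T .
\]
In the orthonormal basis $(v,v^\perp)$ we have $K=\operatorname{diag}(h,1)$, and $x_1-x^*$ is a multiple of
$(\pm1,\sqrt h)$. For $u=(\pm1,\sqrt h)$, the exact line search along $-Ku$ yields
\[
u-\frac2{h+1}Ku=\frac{h-1}{h+1}\,(\mp1,\sqrt h)\ne0 .
\]
The thresholding step multiplies this error by $q$, and induction completes the proof.
\end{proof}

\begin{remark}
In this example $Q$ is nonsingular and the rate is exactly linear. By Theorem 3.4(3) of \cite{ZZ}, the
Dennis--Mor\'e condition fails. This holds for full BFGS and for the memory sizes $T=2$ and $T=6$ used in the
experiments of \cite{ZZ}. The example also shows that the hypothesis $D_k\to0$ cannot be dropped from
Theorem \ref{main}(4).
\end{remark}

\begin{remark}
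Let $t=0$, $\eta=1$ and $D_k=\gamma I$, and fix $\sigma<L$ and $\bar r\ge2$. Let $R_T$ be the supremum of
$\limsup_k\|x_k-x^*\|^{1/k}$ over least squares runs with memory $T$ in which $\|A\|^2\le L$ and $Q$ has order at
most $\bar r$ and smallest eigenvalue $\sigma$. Theorem \ref{main}(2) with $p=\lfloor T/2\rfloor+1$ and Theorem
\ref{example} give, for $T\ge2$,
\[
(1-1/\kappa)\rho\le R_T\le(1-1/\kappa)\rho+O(T^{-1/2}).
\]
This proves that $R_T$ tends to \eqref{limit}.
\end{remark}

\section{Conclusions and perspectives}
With memory of order $r\ln(3L/\sigma)$, the initial matrix $I/L$ and a shift $t\le\sigma$, VMEPIHT converges at
a linear rate independent of the conditioning. With a fixed initial matrix, further memory cannot lower the
worst-case factor below \eqref{limit}, because the inactive coordinates leave a term in the principal block.
A vanishing initial matrix removes this term, and growing memory then gives superlinear convergence.

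The rates apply after the support has settled, and we do not bound $k_0$. The constant in the memory
threshold is large and has not been optimized, so the results do not account for the good performance observed
with very small memory. We do not know whether the factor $\ln(3L/\sigma)$ in the threshold is necessary.

\end{document}
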